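\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb}
\usepackage{bm}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\title{The Sharp Approximation Ratio for Tropical Least Squares and Least Deviation Problems with Boundary Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\maketitle

\begin{abstract}
We study the best approximate solution of a system of $m$ max-plus linear equations under boundary constraints, with the error measured in the $\ell_{s}$-norm. The known solutions for the Chebyshev norm are within a factor $m^{1/s}$ of the optimum. We determine, up to a constant factor, how far this guarantee can be improved in polynomial time. First, we show that the randomized Gap Exponential Time Hypothesis rules out every ratio $o((m/\log^{2}m)^{1/s})$. We then give a randomized algorithm with ratio $O((m/\log^{2}m)^{1/s})$. The best ratio for tropical least squares is thus of order $\sqrt{m}/\log m$. Under the randomized Exponential Time Hypothesis alone, the bounds match up to a power of $\log\log m$. As applications, we bound the possible improvement on the Chebyshev solution in every symmetric norm, and obtain the sharp order $m/\log^{2}m$ for red-blue set cover with $m$ elements.
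\\

\textbf{Key-Words:} max-plus algebra, tropical optimization problem, boundary constraint, least squares, hardness of approximation, red-blue set cover.
\\

\textbf{MSC (2020):} 15A80, 90C24, 68Q17, 68W25, 41A50
\end{abstract}

\section{Introduction}

The approximate solution of an inconsistent system $\bm{A}\bm{x}=\bm{p}$ is one of the oldest problems of tropical mathematics. It arose in machine scheduling \cite{CG76,Z84,B10}, and now also appears in system identification and piecewise linear regression \cite{H17,H19,MT19,KM26}.

When the error is measured in the Chebyshev norm, the problem is well understood. Cuninghame-Green \cite{CG76} gave a closed-form solution, and Zimmermann \cite{Z84} handled lower and upper bounds on $\bm{x}$ by a threshold algorithm. Krivulin and Zimmermann \cite{KZ13} obtained direct solutions to two problems with boundary constraints. However, applications often call for the total deviation or the sum of squared deviations. For these criteria, the available methods are either heuristic or exponential in the worst case \cite{H17,H19,L19}.

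A Chebyshev solution can of course be used with another norm. For $m$ equations, its error in the $\ell_{s}$-norm is at most $m^{1/s}$ times the least possible. Starting from the constrained approximation problem in \cite{KZ13}, we ask how much any efficient method can gain over this guarantee.

The answer is a factor of order $(\log m)^{2/s}$. More precisely, under the randomized Gap Exponential Time Hypothesis, the best ratio attainable in polynomial time is, as a function of $m$,
$$
\Theta\bigl((m/\log^{2}m)^{1/s}\bigr).
$$
The upper bound is unconditional. The lower bound rests on an exponential gap: it is hard to distinguish systems in which all but slightly more than $\log^{2}m$ equations can be satisfied exactly from systems in which every vector misses a constant fraction of the equations.

As in \cite{KZ13}, we first derive a bound and then construct a solution that attains it. For the bound, the main new step is to filter the local assignments of a Boolean formula through a random graph. The filter reduces lists of exponential size to lists of polynomial size. The algorithm corrects a direct underestimating solution by a search that alternates random restrictions with branching on rare elements.

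The paper is organized as follows. Section~\ref{S-NPR} fixes the notation and collects preliminary facts. Section~\ref{S-OP} states the problems and reviews related results. The lower bound is derived in Section~\ref{S-LB} and attained in Section~\ref{S-UB}. Section~\ref{S-AE} contains applications and examples.

\section{Notation and Preliminary Results}
\label{S-NPR}

Throughout, $\log$ is the binary logarithm, $[m]=\{1,\ldots,m\}$, and $a_{+}=\max(a,0)$.

\subsection{Matrix and Vector Algebra}

We work over the semifield $\mathbb{R}_{\max,+}$ with the carrier set $\mathbb{R}\cup\{-\infty\}$. The sum $\bm{x}\oplus\bm{y}$ is the component-wise maximum, and products of matrices and vectors are tropical:
$$
(\bm{A}\bm{x})_{i}=\max_{j}(a_{ij}+x_{j}).
$$
All other arithmetic, including products and powers of scalars, has its ordinary meaning. The vector $\bm{x}+c$ is obtained by adding the scalar $c$ to each component of $\bm{x}$.

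A vector is regular if all its components are finite. A matrix is regular if each row and each column has a finite entry. The conjugate $\bm{x}^{-}$ of a regular vector is its transpose with the signs reversed. The Chebyshev distance between regular vectors is
$$
\rho(\bm{x},\bm{y})=\bm{y}^{-}\bm{x}\oplus\bm{x}^{-}\bm{y}=\max_{i}|x_{i}-y_{i}|.
$$

Let $\bm{A}$ be a regular $m\times n$ matrix, let $\bm{p}$ and $\bm{h}$ be regular vectors, and let $\bm{g}\leq\bm{h}$. A regular vector $\bm{x}$ is feasible if $\bm{g}\leq\bm{x}\leq\bm{h}$. Recall that $\bm{A}\bm{x}\leq\bm{p}$ is equivalent to $\bm{x}\leq(\bm{p}^{-}\bm{A})^{-}$ \cite[Lemma~1]{KZ13}. Moving this bound into the feasible box gives the feasible vector
\begin{equation}
\widehat{\bm{x}}=(\bm{p}^{-}\bm{A}\oplus\bm{h}^{-})^{-}\oplus\bm{g}.
\label{E-xhat}
\end{equation}

\begin{lemma}
\label{L-xhat}
For every feasible vector $\bm{y}$, we have
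$$
\bm{p}-2\rho(\bm{A}\bm{y},\bm{p})
\leq
\bm{A}\widehat{\bm{x}}
\leq
\bm{p}\oplus\bm{A}\bm{y}.
$$
\end{lemma}
\begin{proof}
The right inequality follows from $\bm{A}\widehat{\bm{x}}\leq\bm{p}\oplus\bm{A}\bm{g}$. Put $\rho=\rho(\bm{A}\bm{y},\bm{p})$. Since $\bm{A}(\bm{y}-\rho)\leq\bm{p}$ and $\bm{y}-\rho\leq\bm{h}$, we have $\bm{y}-\rho\leq\widehat{\bm{x}}$. Hence $\bm{A}\widehat{\bm{x}}\geq\bm{A}\bm{y}-\rho\geq\bm{p}-2\rho$.
\end{proof}

\subsection{Random Sets}

We use Hoeffding's inequality \cite{H63} in the following form. Suppose that $r$ numbers are sampled uniformly, with or without replacement, from a finite list of numbers in $[0,1]$. Then the sample mean falls more than $\varepsilon$ below the mean of the list with probability at most $\exp(-2\varepsilon^{2}r)$.

The next lemma is a version of the counting argument of Alweiss, Lovett, Wu and Zhang \cite{ALWZ21} and of Park and Pham \cite{PP24}.

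\begin{lemma}
\label{L-min}
Let $\mathcal{F}$ be a family of subsets of a finite set $E$, each of size at most $r$. Let $W$ contain each element of $E$ independently with probability $\pi\in(0,1)$. Then the expected number of inclusion-minimal members of $\{S\setminus W:S\in\mathcal{F}\}$ is at most $\pi^{-r}$.
\end{lemma}
\begin{proof}
Denote by $P(Z)$ the probability that the random set equals $Z$. For each $Z\subseteq E$ that contains a member of $\mathcal{F}$, fix one such member $S(Z)$.

Suppose that $R$ is a minimal member for an outcome $W$, and put $Z=W\cup R$. Then $S(Z)$ is defined and $S(Z)\setminus W\subseteq R$. By minimality these two sets coincide, and so $R\subseteq S(Z)$. The pair $(Z,R)$ determines $W$, and $P(W)=P(Z)(\pi^{-1}-1)^{|R|}$. The expectation is therefore at most
$$
\sum_{Z}P(Z)\sum_{R\subseteq S(Z)}(\pi^{-1}-1)^{|R|}
=
\sum_{Z}P(Z)\pi^{-|S(Z)|}
\leq
\pi^{-r},
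$$
where $Z$ runs over the sets for which $S(Z)$ is defined.
\end{proof}

\subsection{Complexity Hypotheses}

Consider a formula in conjunctive normal form with $N$ variables, in which each clause has one to three literals and each variable occurs in one to $d$ clauses. We call it a $(d,\gamma)$-formula if either it is satisfiable, or every assignment violates at least a fraction $\gamma$ of its clauses. The lower bounds use one of the following assumptions.

\begin{enumerate}
\item[(G)]
There are constants $d,\gamma,\eta>0$ such that no bounded-error randomized algorithm decides the satisfiability of $(d,\gamma)$-formulas in time $O(2^{\eta N})$.
\item[(E)]
There are constants $d,\gamma,c>0$ such that no such algorithm runs in time $O(2^{N/\log^{c}N})$.
\end{enumerate}

Assumption (G) is the randomized Gap Exponential Time Hypothesis \cite{D16,MR17}. It is usually stated for formulas with $O(N)$ clauses, and the linear-size reduction in \cite{PY91} then bounds the number of occurrences. Assumption (E) follows from the randomized Exponential Time Hypothesis by the sparsification lemma \cite{IPZ01}, the PCP theorem with quasi-linear size \cite{D07}, and the same reduction.

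\section{Optimization Problems}
\label{S-OP}

The constrained Chebyshev approximation problem is to
\begin{equation}
\begin{aligned}
&\text{minimize}&&\bm{p}^{-}\bm{A}\bm{x}\oplus(\bm{A}\bm{x})^{-}\bm{p},\\
&\text{subject to}&&\bm{g}\leq\bm{x}\leq\bm{h}.
\end{aligned}
\label{P-Cheb}
\end{equation}
It is solved in polynomial time in \cite{Z84}. For the case with a lower boundary only, a direct solution is given in \cite{KZ13}.

We fix an integer $s\geq1$, write $\|\bm{e}\|_{s}=(\sum_{i}|e_{i}|^{s})^{1/s}$, and consider the problem
\begin{equation}
\begin{aligned}
&\text{minimize}&&\|\bm{A}\bm{x}-\bm{p}\|_{s},\\
&\text{subject to}&&\bm{g}\leq\bm{x}\leq\bm{h},
\end{aligned}
\label{P-s}
\end{equation}
where $m\geq2$ and all finite data are rational. The cases $s=1$ and $s=2$ are the least deviation and least squares problems. By Lemma~\ref{L-xhat}, replacing a feasible vector $\bm{x}$ with $\bm{x}\oplus\widehat{\bm{x}}$ increases no deviation. The minimum, which we denote by $\mu$, is thus attained in the compact box $\widehat{\bm{x}}\leq\bm{x}\leq\bm{h}$.

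A randomized algorithm has ratio $\alpha(m)$ if, on every instance with $m$ rows, it returns with probability at least $1/2$ a feasible vector of value at most $\alpha(m)\mu$. Since $\|\bm{e}\|_{\infty}\leq\|\bm{e}\|_{s}\leq m^{1/s}\|\bm{e}\|_{\infty}$, solving \eqref{P-Cheb} gives the ratio $m^{1/s}$.

For unconstrained least squares, Hook \cite{H19} gives an exact method of exponential cost and a Newton-type heuristic, and proves that recognizing a local minimum is NP-hard. Li \cite{L19} treats the case $s=1$ by mixed integer programming.

The closest results on approximation ratios concern a Boolean special case. Suppose that $m$ elements are colored red or blue, and that $n$ sets of elements are given. In red-blue set cover \cite{CDKM00}, one selects sets that cover all blue elements and as few red elements as possible. In positive-negative partial set cover \cite{M08}, one minimizes the number of covered red elements plus the number of uncovered blue elements.

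For red-blue set cover, algorithms with ratios $n^{1/2}$ and $n^{1/3}$, up to factors polylogarithmic in $m$, are given in \cite{P07} and \cite{CMV23}. It is NP-hard to achieve the ratio $2^{\log^{1-\varepsilon}n}$ \cite{CDKM00,DS04}. Under the average-case Dense-vs-Random conjecture, the ratio $n^{1/4-\varepsilon}$ is excluded as well, up to logarithmic factors \cite{CMV23}. Parameterized approximation of the related monotone satisfiability problems is studied in \cite{GLRZ26}. We know of no earlier result that determines the order of the best ratio in terms of $m$, either for the covering problems or for \eqref{P-s}.

\section{A Lower Bound on the Ratio}
\label{S-LB}

The bound is a consequence of the following reduction, whose proof takes up most of this section.

\begin{theorem}
\label{T-gap}
For any $d$ and $\gamma$ there is a constant $C$ with the following property. Let $N$ be sufficiently large, and let $\delta$ be a power of two with $N^{-1/20}\leq\delta\leq1/4$. Then a randomized algorithm transforms a $(d,\gamma)$-formula with $N$ variables, in time $2^{C\delta N}$, into $\bm{A}\in\{0,1\}^{m\times n}$ and $\bm{p}\in\{0,1\}^{m}$ with $\log m\geq N^{1/4}$, so that the following statements hold.
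\begin{enumerate}[(a)]
\item
If the formula is satisfiable, then with probability at least $2^{-C\delta N}$ there is $\bm{x}\in\{-1,0\}^{n}$ for which $\bm{A}\bm{x}-\bm{p}$ consists of zeros and at most $C\delta^{-6}\log^{2}m$ ones.
\item
Otherwise, with probability at least $1-2^{-N^{3/2}}$, every $\bm{x}\in\mathbb{R}^{n}$ satisfies $|(\bm{A}\bm{x})_{i}-p_{i}|\geq1/2$ for at least $m/18$ indices $i$.
\end{enumerate}
\end{theorem}

The construction uses the parameters
$$
M=\lceil\sqrt{N}\rceil,
\quad
\varepsilon=\frac{\gamma}{90d},
\quad
r=\lceil\delta M\rceil,
\quad
\kappa=\frac{\varepsilon^{2}\delta^{3}}{400},
\quad
Q=2^{\lfloor\kappa M\rfloor}.
$$
For large $N$ we have $M^{2}\leq2N$, $2r\leq M$, $\kappa M\geq N^{1/4}$ and $Q>M^{4}$. In the proof, implied constants depend only on $d$ and $\gamma$.

\subsection{Labels and Tests}

We begin by making the formula dense. This step is a deterministic form of birthday repetition, in the manner of \cite{AIM14,BPR16}.

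Split the variables into $M$ \emph{groups} of at most $M$ variables each. A clause meets at most three groups, and a group is met by at most $dM$ clauses. A greedy coloring therefore splits the clauses into $3dM$ \emph{classes} so that no two clauses of one class meet the same group. In particular, a class has at most $M$ clauses, and these have no variables in common. Empty groups and classes are allowed.

A \emph{label} of a group is an assignment to its variables. A label of a class is an assignment to the variables of its clauses that satisfies these clauses. Labels of different groups or classes are regarded as different objects. The set $V$ of all labels has at most $2^{4M}$ elements. A group label and a class label \emph{conflict} if they give different values to some variable.

\begin{lemma}
\label{L-dense}
Suppose that the formula is unsatisfiable, and that one label is chosen for each group and each class. Then the chosen labels conflict for at least a fraction $5\varepsilon$ of the pairs formed by a group and a class.
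\end{lemma}
\begin{proof}
The group labels form an assignment, which violates at least $\gamma N/3$ clauses. Each violated clause gives a conflict between its class and one of the groups that it meets. Different clauses give different pairs, and the total number of pairs is $3dM^{2}\leq6dN$.
\end{proof}

Let $\Gamma$ be a random graph on $V$, in which each pair of labels is joined independently with probability $1-\delta$. The graph has no relation to the conflicts.

A \emph{test} consists of a set $X$ of $r$ groups and a set $Y$ of $r$ classes. A \emph{view} of the test is a set of $2r$ labels, one for each member of $X$ and $Y$, that has no conflicts and is a clique in $\Gamma$. A set $U\subseteq V$ \emph{passes} the test if it contains a view of the test. Our aim is to show that, for an unsatisfiable formula, no set of $Q$ labels passes most tests.

\subsection{Cliques in the Random Graph}

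The graph $\Gamma$ is introduced for the sake of the next result.

\begin{lemma}
\label{L-cont}
With probability at least $1-2^{-M^{4}}$, the graph $\Gamma$ has the following property. For every $U\subseteq V$ with $|U|\leq Q$ there is a family $\mathcal{K}$ of at most $Q^{8}$ subsets of $U$, each of size at most $M^{4}$, such that every clique $S\subseteq U$ with $|S|\leq M$ satisfies $|S\setminus K|\leq\varepsilon r$ for some $K\in\mathcal{K}$.
\end{lemma}
\begin{proof}
For an integer $q$ with $M^{4}<q\leq Q$, put $\theta(q)=3M\delta^{-1}\log q$. Call a sequence of sets of size at most $M$ \emph{$q$-scattered} if each set contains more than $\theta(q)$ pairs of labels that are contained in no earlier set.

We first show that no set of at most $q$ labels is likely to contain a $q$-scattered sequence of $q$ cliques. There are at most $2^{4Mq}$ nonempty sets of at most $q$ labels. Each has at most $q^{Mq}$ sequences of $q$ nonempty subsets of size at most $M$. A given $q$-scattered sequence of length $q$ involves more than $q\theta(q)$ distinct pairs, and so consists of cliques with probability at most
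$$
(1-\delta)^{q\theta(q)}\leq2^{-3Mq\log q}.
$$
Since $\log q\geq4$, the union bound gives a probability of at most $2^{-Mq}$. The sum over $q>M^{4}$ is at most $2^{-M^{4}}$. From now on, assume that no such sequence exists for any $q$.

Take a set $U$ of at most $q$ labels, and choose in it a $q$-scattered sequence of cliques that cannot be extended. The sequence has fewer than $q$ terms. Call a pair of labels covered if it lies in one of the terms. By maximality, every clique $S\subseteq U$ with $|S|\leq M$ has at most $\theta(q)$ uncovered pairs.

Call a label of $U$ popular if it belongs to more than $\sqrt{q}$ terms, and let $K_{0}$ be the set of popular labels. For every other label $v\in U$, let $K_{v}$ be the union of $\{v\}$ and the terms that contain $v$. This defines at most $q+1$ sets, each of size at most $M\sqrt{q}\leq q^{3/4}$.

We claim that one of these sets contains all but at most $\sqrt{2\theta(q)}$ labels of $S$. If $K_{0}$ does not, then $S$ has more than $\sqrt{2\theta(q)}$ unpopular labels. One of them, say $v$, belongs to at most $2\theta(q)/\sqrt{2\theta(q)}$ uncovered pairs of $S$, and then $K_{v}$ is the required set.

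We now iterate this step. Put $q_{0}=Q$ and $q_{i+1}=\lfloor q_{i}^{3/4}\rfloor$. As long as $q_{i}>M^{4}$, apply the step with $q=q_{i}$ to each set obtained at the previous stage. The number of final sets is at most
$$
\prod_{i}(q_{i}+1)\leq\prod_{i\geq0}Q^{2(3/4)^{i}}=Q^{8}.
$$
A subset of a clique is a clique, so we can follow $S$ through the stages by intersecting it with the set supplied by the claim. The total number of labels lost is at most
$$
\sum_{i\geq0}\sqrt{6M\delta^{-1}(3/4)^{i}\log Q}
\leq
19M\sqrt{\kappa/\delta}
\leq
\varepsilon r,
$$
which proves the lemma.
\end{proof}

\subsection{Small Sets of Labels Fail}

With lists of polynomial size, a few labels suffice to determine an approximate labeling of all classes. This is the usual sampling argument for dense problems \cite{GGR98}.

\begin{lemma}
\label{L-fail}
Suppose that the formula is unsatisfiable and that $\Gamma$ has the property in Lemma~\ref{L-cont}. Then every set $U\subseteq V$ with $|U|\leq Q$ passes at most half of the tests.
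\end{lemma}
\begin{proof}
Fix an order on $V$, take the family $\mathcal{K}$ for $U$, and put $t=\lceil5\varepsilon^{-1}\ln M\rceil$. For each $K\in\mathcal{K}$ and each set $Z\subseteq K$ of at most $t$ group labels, define a labeling $f$ of all classes as follows. The value $f(b)$ is the first label of the class $b$ that lies in $K$ and conflicts with no member of $Z$. If there is no such label, $f(b)$ is the first label of $b$. The family $\Phi$ of these labelings satisfies
$$
|\Phi|\leq Q^{8}(M^{4}+1)^{t}=Q^{8}2^{O(\log^{2}M)}.
$$

For a group label $v$, let $\varphi(v,f)$ be the fraction of all classes $b$ such that $v$ conflicts with $f(b)$. For a group $a$, let $\psi(a,f)$ be the minimum of $\varphi(v,f)$ over the labels $v$ of $a$. By Lemma~\ref{L-dense}, the mean of $\psi(a,f)$ over all groups is at least $5\varepsilon$.

Call a test $(X,Y)$ typical if both of the following hold for every $f\in\Phi$:
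\begin{enumerate}[(i)]
\item
the mean of $\psi(a,f)$ over $a\in X$ is at least $4\varepsilon$;
\item
each group label $v\in U$ conflicts with $f(b)$ for at least $(\varphi(v,f)-\varepsilon)r$ classes $b\in Y$.
\end{enumerate}
By Hoeffding's inequality, the fraction of tests that are not typical is at most
$$
|\Phi|(Q+1)\exp(-2\varepsilon^{2}r)
\leq
2^{10\kappa M+O(\log^{2}M)-2\varepsilon^{2}\delta M}
\leq
1/2.
$$

It remains to show that $U$ passes no typical test. Suppose that $S\subseteq U$ is a view of such a test. For $f\in\Phi$, let $c(f)$ be the number of pairs $(v,b)$ such that $v\in S$ is a group label, $b\in Y$, and $v$ conflicts with $f(b)$. Conditions (i) and (ii) give
\begin{equation}
c(f)\geq3\varepsilon r^{2}
\quad\text{for all }f\in\Phi.
\label{I-cf}
\end{equation}

Choose $K\in\mathcal{K}$ with $|S\setminus K|\leq\varepsilon r$, and let $R$ be the set of group labels in $S\cap K$. Call a class label in $K$ bad if it conflicts with at least $\varepsilon r$ members of $R$. A bad label conflicts with none of $t$ independent uniform members of $R$ with probability at most $\exp(-\varepsilon t)\leq M^{-5}$. Since $|K|\leq M^{4}$, there is $Z\subseteq R$ with $|Z|\leq t$ such that every bad label conflicts with a member of $Z$. Let $f$ be the labeling defined by $K$ and $Z$.

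Consider a class $b\in Y$ whose label in $S$ belongs to $K$. This label conflicts with no member of $Z$, because a view has no conflicts. Hence $f(b)$ is defined by the first rule, and is not bad. Such classes, paired with the labels in $R$, contribute at most $\varepsilon r^{2}$ to $c(f)$. The number of all remaining pairs is at most $|S\setminus K|r\leq\varepsilon r^{2}$. Thus $c(f)\leq2\varepsilon r^{2}$, contrary to \eqref{I-cf}.
\end{proof}

\subsection{Construction of the System}

We represent labels by small random subsets of a set of $2Q$ tokens. The use of such disperser graphs to amplify hardness goes back, for minimization problems, to Umans \cite{U99}.

\begin{proof}[Proof of Theorem~\ref{T-gap}]
Generate the graph $\Gamma$. Assign to each label $4M+3$ tokens, drawn uniformly with replacement from a set of $2Q$ tokens. Draw $16Q$ tests uniformly with replacement. All these choices are independent.

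The system has a row with $p_{i}=0$ for each token and a row with $p_{i}=1$ for each drawn test. Thus $m=18Q$ and $\log m\geq\kappa M\geq N^{1/4}$. For each drawn test and each of its views, the matrix has one column. This column has ones in the row of the test and in the rows of all tokens of the labels in the view, and zeros elsewhere. We also add one column of zeros.

A test has at most $2^{4Mr}$ candidate views, and $\Gamma$ has at most $2^{4M}$ vertices. The construction therefore takes time $2^{O(\delta N)}$.

(a) A satisfying assignment gives a label to each group and each class. These labels number at most $4dM$ and have no conflicts. They form a clique with probability at least
$$
(1-\delta)^{8d^{2}M^{2}}\geq2^{-32d^{2}\delta N}.
$$
In this event they contain a view of every test. Put $x_{j}=0$ for the corresponding columns and $x_{j}=-1$ for the others. Then $(\bm{A}\bm{x})_{i}=1$ for all test rows and for the tokens of these labels, and $(\bm{A}\bm{x})_{i}=0$ for the remaining tokens. The number of ones in $\bm{A}\bm{x}-\bm{p}$ is at most
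$$
4dM(4M+3)=O(\kappa^{-2}\log^{2}m)=O(\delta^{-6}\log^{2}m).
$$

(b) For a set $T$ of at most $Q$ tokens, let $U(T)$ be the set of labels all of whose tokens lie in $T$. The probability that $|U(T)|\geq Q$ is at most $2^{4MQ}2^{-(4M+3)Q}=8^{-Q}$. There are at most $4^{Q}$ sets $T$, so with probability at least $1-2^{-Q}$ we have $|U(T)|<Q$ for all of them.

Fix tokens with this property and a graph with the property in Lemma~\ref{L-cont}. By Lemma~\ref{L-fail} and Hoeffding's inequality, a given set $U(T)$ fails fewer than $4Q$ of the drawn tests with probability at most $\exp(-2Q)$. Hence, outside an event of probability at most
$$
2^{-M^{4}}+2^{-Q}+4^{Q}\exp(-2Q)\leq2^{-N^{3/2}},
$$
every set $U(T)$ with $|T|\leq Q$ fails at least $4Q$ drawn tests.

Now take any $\bm{x}\in\mathbb{R}^{n}$. If some $x_{j}\geq1/2$, then all $2Q$ token rows have deviation at least $1/2$. Otherwise, let $J=\{j:x_{j}\geq-1/2\}$, and let $T$ be the set of tokens whose rows have a one in some column of $J$. These rows have deviation at least $1/2$, which settles the case $|T|>Q$.

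If $|T|\leq Q$, then at least $4Q$ drawn tests have no view in $U(T)$. None of their columns lies in $J$, and so $(\bm{A}\bm{x})_{i}<1/2$ in their rows, whereas $p_{i}=1$. In every case, at least $Q=m/18$ deviations are at least $1/2$.
\end{proof}

\subsection{The Bound}

We can now state the first main result.

\begin{theorem}
\label{T-lower}
Under assumption \textup{(G)}, no randomized polynomial-time algorithm for problem \eqref{P-s} has ratio $o((m/\log^{2}m)^{1/s})$. Under assumption \textup{(E)}, there is a constant $c'$ such that no such algorithm has ratio
$$
O\left(\left(\frac{m}{\log^{2}m\,(\log\log m)^{c'}}\right)^{1/s}\right).
$$
Both statements hold for $\bm{A}$ and $\bm{p}$ with entries in $\{0,1\}$, either with the constraints $-1\leq x_{j}\leq0$ or with no constraints.
\end{theorem}
\begin{proof}
Suppose that an algorithm has ratio $\alpha(m)$. Given a $(d,\gamma)$-formula, generate $\lceil10\cdot2^{C\delta N}\rceil$ independent systems by Theorem~\ref{T-gap}, and run the algorithm on each. Declare the formula satisfiable if some returned vector has fewer than $m/18$ deviations of size at least $1/2$. The total time is $2^{C_{1}\delta N}$, where $C_{1}$ does not depend on $\delta$.

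By (b), an unsatisfiable formula is accepted with probability $o(1)$. By (a), a satisfiable formula is accepted with probability at least $1-\exp(-5)$, provided that
\begin{equation}
\alpha(m)^{s}C\delta^{-6}\log^{2}m<2^{-s}m/18.
\label{I-alpha}
\end{equation}

For the first statement, take a constant $\delta$ with $C_{1}\delta<\eta$. Then \eqref{I-alpha} holds for large $N$, which contradicts (G).

For the second, take the largest power of two $\delta\leq\log^{-c-1}N$. Since $\log N\leq4\log\log m$, inequality \eqref{I-alpha} holds for large $N$ with $c'=6c+7$. This contradicts (E).
\end{proof}

For fixed $\delta$, the systems constructed above have $m^{O(\log m)}$ columns. The theorem concerns ratios expressed in terms of $m$ alone. It does not exclude better ratios when $n$ is bounded by a fixed power of $m$.

\section{A Solution that Attains the Bound}
\label{S-UB}

In this section, $m$ exceeds a sufficiently large absolute constant unless stated otherwise, and $k$ is the largest power of two that does not exceed $(\log^{2}m)/400$.

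\subsection{A Covering Problem}

We first solve a combinatorial problem. The procedure combines the halving scheme of \cite{ALWZ21,PP24} with a branching rule of the kind used in the container method \cite{KW82}.

\begin{lemma}
\label{L-cover}
Let $\mathcal{F}_{1},\ldots,\mathcal{F}_{m}$ be families, each consisting of at most $n$ subsets of a finite set $E$ of size at most $k$. A randomized algorithm, in time polynomial in $m$, $n$ and $|E|$, produces sets $W,H\subseteq E$ with the following properties.
\begin{enumerate}[(a)]
\item
The elements of $E$ belong to $W$ independently, each with probability at most $1/2$, and $|H|\leq m^{2/3}$.
\item
Suppose that some set $T$ with $|T|\leq k$ contains a member of $\mathcal{F}_{i}$ for all but at most $k$ indices $i$. Then, with probability at least $9/10$, the set $W\cup H$ contains a member of $\mathcal{F}_{i}$ for all but at most $2k$ indices $i$.
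\end{enumerate}
\end{lemma}
\begin{proof}
Put $L=1+\log k$, $r_{t}=2^{-t}k$ and $\pi_{t}=2^{-t-2}$. For $0\leq t<L$, let $W_{t}$ contain each element with probability $\pi_{t}$, all choices being independent. Let $W$ be the union of these sets, and put $W_{L}=\emptyset$.

We work with collections $\mathcal{G}$ of pairs $(i,S)$, where $i\in[m]$ and $S\subseteq E$. The collection $\mathcal{G}/W_{t}$ is obtained by replacing each $S$ with $S\setminus W_{t}$ and then keeping, for each $i$, only the distinct inclusion-minimal sets.

\emph{The search tree.}
A node is a triple $(t,\mathcal{G},B)$, where $t$ is its level and $B\subseteq E$. The root is $(0,\mathcal{G}_{0}/W_{0},\emptyset)$, where $\mathcal{G}_{0}=\{(i,S):S\in\mathcal{F}_{i}\}$. Nodes of level $L$ are terminal, and nodes with empty collections are discarded.

At a node of level $t<L$, let $D$ be the set of elements that occur in more than $m^{-1/4}|\mathcal{G}|$ pairs. Note that $|D|\leq km^{1/4}$. For each $z\notin D$, the node has a \emph{branch} child
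$$
(t,\{(i,S)\in\mathcal{G}:z\in S\},B).
$$
It also has an \emph{advance} child $(t+1,\mathcal{G}'/W_{t+1},B\cup D)$, where
$$
\mathcal{G}'=\{(i,S\setminus D):(i,S)\in\mathcal{G},\ |S\setminus D|\leq r_{t+1}\}.
$$

By induction, for every pair $(i,S)$ at a node $(t,\mathcal{G},B)$ we have $|S|\leq r_{t}$, and $S\cup B\cup W$ contains a member of $\mathcal{F}_{i}$. Since $r_{L}=1/2$, all pairs at a terminal node have the form $(i,\emptyset)$. We say that the node \emph{serves} these indices $i$. Its set $B$ has at most $Lkm^{1/4}$ elements.

Passing to a child never enlarges the collection, and passing to a branch child shrinks it by a factor of at least $m^{1/4}$. The depth of the tree is therefore at most $\lambda=L+4\log(mn)/\log m$. The children of a node together have at most $(k+1)|\mathcal{G}|$ pairs. As $k\leq\log^{2}m$, we have $(k+1)^{\lambda}\leq mn$ for large $m$. Hence there are at most $(mn)^{2}$ pairs at each depth, and the whole tree can be built in polynomial time.

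The algorithm selects $\lceil2m^{1/4}\ln m\rceil$ terminal nodes greedily, each time taking a node that serves the most indices not yet served. It returns the union $H$ of their sets $B$, or $H=\emptyset$ if there are no terminal nodes. For large $m$ we have $|H|\leq m^{2/3}$, which proves (a).

\emph{A random descent.}
To prove (b), consider a random descent from the root, which is used only in the analysis. From a node that is not terminal, it moves to the advance child with probability $1/2$, and to the branch child of each $z\in T$ with probability $1/(2k)$. It stops with the remaining probability, or if the chosen child does not exist.

Say that the descent \emph{overflows} if it enters some level $t<L$ with more than $m^{2}\pi_{t}^{-r_{t}}$ pairs. The course of the descent before level $t$, and the collection to which $W_{t}$ is applied, are independent of $W_{t}$. By Lemma~\ref{L-min} applied to each index $i$, the expected number of pairs on entering level $t$ is at most $m\pi_{t}^{-r_{t}}$. The probability of an overflow is thus at most $L/m$.

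By Markov's inequality, with probability at least $9/10$ the sets $W_{t}$ are such that the conditional probability of an overflow is at most $10L/m$. Fix such sets.

If there is no overflow, the number $a$ of branch moves made at level $t$ satisfies $m^{2-a/4}\pi_{t}^{-r_{t}}\geq1$. Hence $a\leq b_{t}-1$, where
$$
b_{t}=9+\frac{4(t+2)r_{t}}{\log m}.
$$

Call an index $i$ good if $T$ contains a member of $\mathcal{F}_{i}$. Fix a good index, and call a node alive if it has a pair $(i,S)$ with $S\subseteq T$. The root is alive.

Consider an alive node of level $t<L$ and such a pair. If $|S\setminus D|\leq r_{t+1}$, then the advance child is alive, and is chosen with probability $1/2\geq\pi_{t}$. Otherwise the branch children of all $z\in S\setminus D$ are alive, and one of them is chosen with probability at least $r_{t+1}/(2k)=\pi_{t}$.

Let $\mathcal{E}$ be the event that the descent overflows or reaches an alive terminal node. Suppose that an alive node of level $t<L$ is reached without an overflow, after $a$ branch moves at this level. Induction from the bottom of the tree shows that the conditional probability of $\mathcal{E}$ is at least $\pi_{t}^{b_{t}-a}\prod_{t<u<L}\pi_{u}^{b_{u}}$. Applying this to the root and using $\sum_{t\geq0}(t+2)^{2}2^{-t}=22$, we obtain
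$$
-\log\Pr(\mathcal{E})
\leq
\sum_{t<L}(t+2)b_{t}
\leq
\frac{88k}{\log m}+O(L^{2})
\leq
0.22\log m+O((\log\log m)^{2}).
$$
After subtracting the probability of an overflow, we conclude that, for large $m$, the descent ends at a terminal node that serves $i$ with probability at least $m^{-1/4}$.

\emph{The greedy selection.}
While more than $2k$ indices are unserved, at least half of them are good. By averaging over the descent, some terminal node serves at least a fraction $m^{-1/4}/2$ of the unserved indices. This cannot go on for $\lceil2m^{1/4}\ln m\rceil$ selections, so at most $2k$ indices remain unserved.
\end{proof}

\subsection{The Constrained Problem}

To solve problem \eqref{P-s}, we start from the vector \eqref{E-xhat} and raise some of its components. The amount by which a row of $\bm{A}\bm{x}$ exceeds $\bm{p}$ is encoded in unary, which lets one application of Lemma~\ref{L-cover} control deviations of all sizes.

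\begin{theorem}
\label{T-upper}
Problem \eqref{P-s} has a randomized polynomial-time algorithm with ratio $O((m/\log^{2}m)^{1/s})$, where the implied constant is absolute.
\end{theorem}
\begin{proof}
Let $\bm{y}$ be an optimal vector, and put $\Delta=\rho(\bm{A}\widehat{\bm{x}},\bm{p})$. Lemma~\ref{L-xhat} gives
$$
\Delta/2\leq\mu\leq\|\bm{A}\widehat{\bm{x}}-\bm{p}\|_{s}\leq m^{1/s}\Delta.
$$
If $\Delta=0$, or if $m$ is below the constant required in this section, we return $\widehat{\bm{x}}$, whose value is at most $2m^{1/s}\mu$.

Otherwise we run the procedure below for all $\tau=2^{u}\Delta$, where $u$ is an integer with $1/(2k)\leq2^{u}\leq2m$, and return the best result. For one of these values we have
\begin{equation}
\mu\leq k^{1/s}\tau\leq2\mu,
\label{I-tau}
\end{equation}
and it suffices to analyze this value.

Put $E=[m]\times[k]$, and associate with a vector $\bm{x}$ the set
$$
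S(\bm{x})=\{(l,t)\in E:((\bm{A}\bm{x})_{l}-p_{l})_{+}^{s}\geq t\tau^{s}\}.
$$
For each finite entry $a_{ij}$, let $\bm{x}^{ij}$ be the vector whose $j$th component is $p_{i}-a_{ij}-\tau$ and whose other components are $-\infty$. Call it admissible if
$$
\bm{x}^{ij}\leq\bm{h},
\qquad
\sum_{l=1}^{m}((\bm{A}\bm{x}^{ij})_{l}-p_{l})_{+}^{s}\leq k\tau^{s}.
$$
Let $\mathcal{F}_{i}$ consist of the sets $S(\bm{x}^{ij})$ for all admissible $\bm{x}^{ij}$. Each of these sets has at most $k$ elements.

By \eqref{I-tau}, the set $T=S(\bm{y})$ has at most $k$ elements, and $(\bm{A}\bm{y})_{i}\geq p_{i}-\tau$ for all but at most $k$ rows. For each row $i$ that satisfies this inequality, there is $j$ with $\bm{x}^{ij}\leq\bm{y}$. This vector is admissible, and $S(\bm{x}^{ij})\subseteq T$. The assumption in Lemma~\ref{L-cover}(b) therefore holds.

Apply the lemma to obtain $W$ and $H$. Let $I$ be the set of rows $i$ that have an admissible vector $\bm{x}^{ij(i)}$ with $S(\bm{x}^{ij(i)})\subseteq W\cup H$. The procedure returns the feasible vector
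$$
\bm{x}=\widehat{\bm{x}}\oplus\bigoplus_{i\in I}\bm{x}^{ij(i)}.
$$

Let $\nu_{l}$ be the largest $t\in\{0,\ldots,k\}$ such that $(l,1),\ldots,(l,t)$ all belong to $W$. Its expectation is at most $\sum_{t\geq1}2^{-t}=1$. By Markov's inequality and Lemma~\ref{L-cover}, with probability at least $4/5$ we have both
$$
\sum_{l=1}^{m}\nu_{l}\leq10m,
\qquad
|I|\geq m-2k.
$$

We first bound the negative deviations. For $i\in I$ we have $(\bm{A}\bm{x})_{i}\geq p_{i}-\tau$. For the other rows, Lemma~\ref{L-xhat} gives $(\bm{A}\bm{x})_{i}\geq p_{i}-2\mu$. Hence
$$
\sum_{i=1}^{m}(p_{i}-(\bm{A}\bm{x})_{i})_{+}^{s}
\leq
(m+2^{s+1}k^{2})\tau^{s}.
$$

A positive deviation is produced either by $\widehat{\bm{x}}$ or by one of the selected vectors. By Lemma~\ref{L-xhat}, the positive deviations of $\widehat{\bm{x}}$ do not exceed those of $\bm{y}$, so their $s$th powers sum to at most $k\tau^{s}$.

For a selected vector, the $s$th power of the positive deviation in row $l$ is at most $k\tau^{s}$ by admissibility. If $H$ has no element of the form $(l,t)$, this power is also less than $(\nu_{l}+1)\tau^{s}$. Consequently,
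$$
\sum_{l=1}^{m}((\bm{A}\bm{x})_{l}-p_{l})_{+}^{s}
\leq
(k+km^{2/3}+11m)\tau^{s}.
$$

For large $m$, the two bounds add up to at most $(13+2^{s})m\tau^{s}\leq15^{s}m\tau^{s}$. By \eqref{I-tau} and the choice of $k$, we arrive at
$$
\|\bm{A}\bm{x}-\bm{p}\|_{s}
\leq
30(m/k)^{1/s}\mu
\leq
30\left(\frac{800m}{\log^{2}m}\right)^{1/s}\mu,
$$
as required.
\end{proof}

If no upper boundary is given, the same proof applies with $\bm{h}$ omitted. The result is asymptotic, and no attempt has been made to optimize the constants.

Together, Theorems~\ref{T-lower} and~\ref{T-upper} show that, under (G), the best ratio has order $m/\log^{2}m$ for least deviation and $\sqrt{m}/\log m$ for least squares.

\section{Applications and Examples}
\label{S-AE}

We now apply the results to other error criteria and to covering problems, and then compare the criteria on small examples.

\subsection{Approximation in Symmetric Norms}

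Suppose that, for each $m$, a norm on $\mathbb{R}^{m}$ is given that is invariant under permutations and sign changes of the components. Let $\phi_{m}(t)$ be the norm of a vector with $t$ ones and $m-t$ zeros. A solution to the Chebyshev problem \eqref{P-Cheb} is within the factor $\phi_{m}(m)/\phi_{m}(1)$ of the optimum in this norm.

\begin{corollary}
Under assumption \textup{(G)}, no randomized polynomial-time algorithm minimizes the norm of $\bm{A}\bm{x}-\bm{p}$ with ratio $o(\phi_{m}(m)/\phi_{m}(\lceil\log^{2}m\rceil))$.
\end{corollary}
\begin{proof}
The norm is monotone in the absolute values of the components, and $\phi_{m}$ is subadditive. Fix $\delta$. The residual in Theorem~\ref{T-gap}(a) has norm $O(\phi_{m}(\lceil\log^{2}m\rceil))$. Any residual with $m/18$ components of absolute value at least $1/2$ has norm at least $\phi_{m}(m)/36$. The proof of Theorem~\ref{T-lower} now applies.
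\end{proof}

Since $\phi_{m}(t)\leq t\phi_{m}(1)$, there is no symmetric norm in which the Chebyshev guarantee can be improved by a factor that grows faster than $\log^{2}m$.

\subsection{Covering Problems}

The same arguments settle the two covering problems of Section~\ref{S-OP}.

\begin{corollary}
Red-blue set cover and positive-negative partial set cover with $m$ elements have randomized polynomial-time algorithms with ratio $O(m/\log^{2}m)$. Under assumption \textup{(G)}, neither has one with ratio $o(m/\log^{2}m)$.
\end{corollary}
\begin{proof}
For the lower bound, read the matrix of Theorem~\ref{T-gap} as an incidence matrix, with red token rows and blue test rows. We may add the zero column to any selection of columns. Put $x_{j}=0$ for the selected columns and $x_{j}=-1$ for the others. Then the nonzero components of $\bm{A}\bm{x}-\bm{p}$ correspond exactly to the covered red and the uncovered blue elements. The selection constructed in case (a) covers all blue elements. The proof of Theorem~\ref{T-lower} thus applies to both problems, with infeasible red-blue instances discarded.

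For the upper bound, we try all values $\mu$ of the optimum. The case $\mu=0$ is trivial, and if $\mu>k$, then any feasible selection has ratio at most $m/k$. Otherwise, discard the sets with more than $\mu$ red elements, and replace each red element with $w=\lfloor k/\mu\rfloor$ copies. For a blue element $i$, let $\mathcal{F}_{i}$ consist of the copied red parts of the sets that contain $i$. For a red element $i$, put $\mathcal{F}_{i}=\{\emptyset\}$. The copies of the red elements covered by an optimal selection form a set $T$ as in Lemma~\ref{L-cover}.

Select all sets whose copied red parts lie in $W\cup H$. A red element covered by them either has a copy in $H$ or has all its copies in $W$. The latter happens with probability at most $2^{-w}\leq1/(w+1)\leq\mu/k$.

With probability at least $4/5$, the selection therefore covers at most $10m\mu/k+m^{2/3}$ red elements and leaves at most $2k$ blue elements uncovered. In the red-blue problem, we cover each of these by one of the retained sets, which adds at most $2k^{2}$ red elements. The total cost is $O(m\mu/k)$.
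\end{proof}

\subsection{Numerical Examples}

We return to the approximation problem solved in \cite{KZ13}, where
$$
\bm{A}=
\left(
\begin{array}{crc}
1&-1&1\\
3&1&0\\
0&0&2
\end{array}
\right),
\qquad
\bm{p}=
\left(
\begin{array}{c}
3\\4\\4
\end{array}
\right),
\qquad
\bm{g}=
\left(
\begin{array}{c}
2\\2\\2
\end{array}
\right).
$$

The Chebyshev solution found there is $(2,4,3)^{T}$, and its residual is $(1,1,1)^{T}$. On the other hand, $(\bm{p}^{-}\bm{A})^{-}=(1,3,2)^{T}$, so that formula \eqref{E-xhat} gives
$$
\widehat{\bm{x}}=(2,3,2)^{T},
\qquad
\bm{A}\widehat{\bm{x}}-\bm{p}=(0,1,0)^{T}.
$$
Since $(\bm{A}\bm{g})_{2}=5$, the deviation in the second row cannot be reduced, and $\mu=1$ for every $s$. The Chebyshev solution thus has ratio exactly $3^{1/s}=m^{1/s}$.

The vector $\widehat{\bm{x}}$ alone is not sufficient either. Let $\bm{A}$ be a single column of $m$ zeros, let $\bm{p}=(0,1,\ldots,1)^{T}$, and impose the constraint $0\leq x\leq1$. The choice $x=1$ has value $1$. The point $\widehat{x}=0$ has value $(m-1)^{1/s}$, and the unique Chebyshev solution $x=1/2$ has value $m^{1/s}/2$. The worst-case ratio of both direct solutions is therefore of order $m^{1/s}$, which exceeds that of Theorem~\ref{T-upper} by a factor of order $(\log m)^{2/s}$.

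\end{document}
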